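# A Direct Proof of the Local Markov Property for Models Satisfying the Composition Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

A DAG model is determined by one conditional independence relation per vertex. Kang and Tian showed that the same is true of graphs with bi-directed edges, provided that there is no mixed directed cycle and the distribution satisfies the composition axiom. Their proof is a reduction to Richardson's theorem on the ordered local Markov property. This paper gives a direct proof from the definitions, consisting of one short lemma on paths and an induction that deletes one c-component at a time. It uses no vertex ordering, Markov blanket or augmented graph.

## 1 Introduction

A graphical model can be specified globally, by all the conditional independencies that a separation criterion reads from the graph, or locally, by a short list from which the others follow. For a directed acyclic graph (DAG), the criterion is d-separation and the list has one entry per vertex [Pearl, 1988, Lauritzen *et al.*, 1990].

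Latent variables and correlated errors lead to acyclic directed mixed graphs (ADMGs), which also have bi-directed edges ($\leftrightarrow$). Here the criterion is m-separation, and the ordered local Markov property of [Richardson, 2003] can have exponentially many entries. The main theorem of [Kang and Tian, 2005] (see also [Kang and Tian, 2009]) says that one entry per vertex suffices if the graph has no mixed directed cycle and the distribution satisfies the composition axiom. Since normal distributions satisfy this axiom, the theorem shortens the list of partial correlations needed to test a linear structural equation model.

The proofs known to us pass through intermediate Markov properties. Kang and Tian construct a special vertex ordering and derive the ordered local property for it. They then invoke [Richardson, 2003], where two further arguments lead from the ordered local property to separation in an augmented undirected graph, and from there to m-separation. A variant of the theorem is proved in [Javidian and Valtorta, 2018] by deriving the multivariate regression Markov property and applying a separate theorem on the equivalence of five Markov properties. The pairwise theorem of [Sadeghi and Lauritzen, 2014] needs the intersection axiom as well, so it does not give the full result.

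In this paper, we go directly from the local property to m-separation. Every m-separation extends to a form that we call *split*. This form is preserved when a childless c-component is deleted, and composition lets us treat that c-component in a single step. The induction therefore involves no m-connecting paths, and no cases according to which deleted vertices are conditioned on.

The individual devices have precedents. The statement of our Lemma 1 is, in other notation, one implication of [Eichler, 2011, Theorem 3.1], where it is deduced from results of [Koster, 1999]. We prove it by deleting the edges out of the conditioning set. This is the test for d-separation in [Darwiche, 2009], which [Di Guardia *et al.*, 2026] use to prove soundness for Bayesian networks. Rerouting a path at a collider is standard (see, for example, Lemma 1 in the supplement to [Peña, 2016]). Applying weak union and then composition to a c-component is a step of Kang and Tian's proof, and induction by contraction is the classical method for DAGs [Lauritzen *et al.*, 1990]. Our contribution is to combine these devices so that the intermediate Markov properties and their equivalence theorems are no longer needed.

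Section 2 fixes notation and defines the two Markov properties. Section 3 contains the whole proof. Section 4, which is not needed for that proof, shows that Lemma 1 also gives the hard direction of Richardson's theorem in a few lines. Section 5 concludes.

## 2 Background

### 2.1 Notation and Definitions

An ADMG $G$ has a finite vertex set $V$, directed and bi-directed edges, and no directed cycle. We write $\mathrm{pa}(x)=\{v \mid v\to x\}$ for the *parents* of $x$ and $\mathrm{sp}(x)=\{v\mid v\leftrightarrow x\}$ for its *spouses*. The sets $\mathrm{an}(x)$ and $\mathrm{de}(x)$ of *ancestors* and *descendants* include $x$ itself. These operators always refer to $G$ and extend to sets by taking unions.

A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. The subgraph induced on $A$ is $G_A$. Its *c-components* are the connected components that remain when only its bi-directed edges are kept.

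A *mixed directed cycle* is a cycle that has at least one directed edge and can be traversed with all its directed edges pointing forward. A pair of edges $a\to b$, $a\leftrightarrow b$ counts as such a cycle.

Paths have no repeated vertices and may traverse edges in either direction. An inner vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it. Otherwise it is a *non-collider*, and so is the tail of a directed edge of the path. A path is *m-connecting given $Z$* if its non-colliders are outside $Z$ and its colliders are in $\mathrm{an}(Z)$. For disjoint sets $X,Y,Z$, we say that $X$ and $Y$ are *m-separated given $Z$* if no such path joins a vertex of $X$ to a vertex of $Y$.

We write $I(X,Z,Y)$ when $X$ and $Y$ are conditionally independent given $Z$. This holds trivially if $X$ or $Y$ is empty. Every distribution obeys the *semi-graphoid axioms* [Pearl, 1988], in which the sets are disjoint:

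- Symmetry: $I(X,Z,Y)\Rightarrow I(Y,Z,X)$.
- Decomposition: $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$.
- Weak Union: $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup W,Y)$.
- Contraction: $I(X,Z,Y)\ \&\ I(X,Z\cup Y,W)\Rightarrow I(X,Z,Y\cup W)$.

We use symmetry without comment. The following axiom is an additional assumption:

- Composition: $I(X,Z,Y)\ \&\ I(X,Z,W)\Rightarrow I(X,Z,Y\cup W)$.

### 2.2 The Global and Local Markov Properties

A distribution has the *global Markov property* for $G$ if $I(X,Z,Y)$ holds whenever $X$ and $Y$ are m-separated given $Z$. Following [Kang and Tian, 2005], put

$$\mathrm{f}(x)=\mathrm{pa}(x)\cup\mathrm{de}(\{x\}\cup\mathrm{sp}(x)). \tag{1}$$

The *local Markov property* is

$$\forall x\in V,\quad I(\{x\},\mathrm{pa}(x),V\setminus \mathrm{f}(x)). \tag{2}$$

## 3 ADMGs without Mixed Directed Cycles

In this section, we prove Theorem 2 of [Kang and Tian, 2005]. Among the distributions satisfying composition, let $P_{l,comp}(G)$ consist of those with the local property (2), and $P_{m,comp}(G)$ of those with the global property.

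**Theorem 1** *[Kang and Tian, 2005] For every ADMG $G$ without mixed directed cycles,*

$$P_{l,comp}(G)=P_{m,comp}(G).$$

Call a triple $(X,Z,Y)$ of disjoint sets *split* if $A=X\cup Y\cup Z$ is ancestral and, for every c-component $D$ of $G_A$, the set $D\cup\mathrm{pa}(D)$ misses $X$ or misses $Y$.

**Lemma 1** *In any ADMG, if $X$ and $Y$ are m-separated given $Z$, then there is a split triple $(X',Z,Y')$ with $X\subseteq X'$ and $Y\subseteq Y'$.*

**Proof:** Let $A=\mathrm{an}(X\cup Y\cup Z)$, and obtain $H$ from $G_A$ by deleting every directed edge whose tail is in $Z$.

Suppose that $H$ has a path from $X$ to $Y$, and choose one, $\pi$, with the fewest colliders. No non-collider of a path in $H$ is in $Z$. Since $\pi$ is not m-connecting, it must have a collider $c\notin\mathrm{an}(Z)$. As $c\in A$, there is a directed path, possibly of length zero, from $c$ to $X\cup Y$, say to $x\in X$. This path avoids $Z$, so it lies in $H$. Follow it backward from $x$ until it first meets the part of $\pi$ from $c$ onward, and then follow $\pi$ to its end in $Y$. The resulting path has no collider up to and including the meeting point, so it has fewer colliders than $\pi$, a contradiction.

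Let $X'$ consist of the vertices of $A\setminus Z$ whose connected component in $H$ meets $X$, and let $Y'=A\setminus(X'\cup Z)$. Then $X\subseteq X'$, and we have just shown that $Y\subseteq Y'$. For a c-component $D$ of $G_A$, the graph $H$ retains the bi-directed edges within $D$ and the edges from $\mathrm{pa}(D)\setminus Z$ into $D$. Thus $(D\cup\mathrm{pa}(D))\setminus Z$ lies in one component of $H$, and hence within $X'$ or within $Y'$. ∎

**Proof of Theorem 1:** *Local implies global.* By Lemma 1 and decomposition, it suffices to prove $I(X,Z,Y)$ for split triples. We use induction on the size of $A=X\cup Y\cup Z$, the case $A=\emptyset$ being trivial.

Some c-component $D$ of $G_A$ has no vertex with a child in $A$. Otherwise we could pass from c-component to c-component along directed edges until one was repeated, and bi-directed paths inside the c-components would complete a mixed directed cycle. Exchanging $X$ and $Y$ if necessary, assume that $D\cup\mathrm{pa}(D)$ misses $Y$. Deleting $D$ leaves an ancestral set and does not change the other c-components, so $(X\setminus D,Z\setminus D,Y)$ is split.

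Put $W=(X\cup Z)\setminus D$, and let $d\in D$. The parents of $d$ lie in $A$ but not in $D$ or $Y$, so $\mathrm{pa}(d)\subseteq W$. A directed path from $d$ or a spouse of $d$ to a vertex of $A$ lies wholly in $A$, so it starts in $D$ and has length zero. Hence $\mathrm{f}(d)$ meets $A\setminus D=W\cup Y$ only in $\mathrm{pa}(d)$. By decomposition and weak union, (2) now gives $I(\{d\},W,Y)$. Therefore

$$I(D,\ W,\ Y)\qquad\text{by composition,} \tag{3}$$

$$I(X\setminus D,\ Z\setminus D,\ Y)\qquad\text{by induction,} \tag{4}$$

$$I(X\cup D,\ Z\setminus D,\ Y)\qquad\text{by contraction of (4) and (3),} \tag{5}$$

$$I(X,\ Z,\ Y)\qquad\text{by weak union, since } D\setminus X=D\cap Z. \tag{6}$$

*Global implies local.* Fix $x$ and put $S=\mathrm{de}(\{x\}\cup\mathrm{sp}(x))$. No vertex of $S$ is an ancestor of a parent of $x$, since this would give a directed or mixed directed cycle. Consider a path from $x$ to some $y\notin\mathrm{pa}(x)\cup\{x\}$ that is m-connecting given $\mathrm{pa}(x)$. It cannot begin with $x\leftarrow p$, because $p$ would be a non-collider in $\mathrm{pa}(x)$. So its first edge enters a vertex of $S$ with an arrowhead. No vertex of $S$ can be a collider on the path, so each subsequent edge is directed forward and again enters $S$. Thus $y\in S\subseteq\mathrm{f}(x)$. It follows that $\{x\}$ and $V\setminus\mathrm{f}(x)$ are m-separated given $\mathrm{pa}(x)$, and the global property yields (2). ∎

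As an example, take the graph

$$a\to b\leftrightarrow c\leftrightarrow u\leftrightarrow d\leftarrow e$$

with $X=\{a\}$, $Y=\{e\}$ and $Z=\{b,c,d\}$. The set $A$ omits $u$, so the c-components of $G_A$ are $\{a\}$, $\{b,c\}$, $\{d\}$ and $\{e\}$, and the triple is split. For $D=\{b,c\}$, the local statements

$$I(\{b\},\{a\},\{u,d,e\}),\qquad I(\{c\},\emptyset,\{a,d,e\})$$

give $I(\{b,c\},\{a,d\},\{e\})$, which is (3). This reduces the goal to $I(\{a\},\{d\},\{e\})$. Deleting $\{d\}$, with the roles of $X$ and $Y$ exchanged, reduces it to $I(\{a\},\emptyset,\{e\})$, which is part of the local statement for $a$.

The proof uses only the five axioms of Section 2.1. It needs no density or positivity assumption and applies to any semi-graphoid satisfying composition. When all edges are bi-directed, it proves the equivalence of [Kauermann, 1996]. When all edges are directed, $D$ is a single vertex, composition is not used, and it proves the usual theorem for DAGs.

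## 4 General ADMGs

In this section, we allow mixed directed cycles and drop composition. The same induction then proves the implication that Kang and Tian cite for the hard direction of their theorem.

**Theorem 2** *[Richardson, 2003] Order the vertices of an ADMG $G$ so that parents precede their children. For a nonempty ancestral set $A$ with last vertex $v$, let $\mathrm{mb}(v,A)=(D\cup\mathrm{pa}(D))\setminus\{v\}$, where $D$ is the c-component of $G_A$ containing $v$. If*

$$I(\{v\},\ \mathrm{mb}(v,A),\ A\setminus(\mathrm{mb}(v,A)\cup\{v\})) \tag{7}$$

*for every such $A$, then the global Markov property holds.*

**Proof:** As before, it suffices to prove $I(X,Z,Y)$ for split triples, by induction on the size of $A=X\cup Y\cup Z$. For $A\neq\emptyset$, take $v$ and $D$ as in the statement, and assume without loss of generality that $D\cup\mathrm{pa}(D)$ misses $Y$. Then $\mathrm{mb}(v,A)$ is contained in $W=(X\cup Z)\setminus\{v\}$, so (7) and weak union give $I(\{v\},W,Y)$. Deleting $v$ leaves an ancestral set, and each new c-component lies inside an old one. Thus $(X\setminus\{v\},Z\setminus\{v\},Y)$ is split, and (4)–(6) apply with $\{v\}$ in place of $D$. ∎

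## 5 Conclusion

Kang and Tian's theorem follows from two observations. Every m-separation extends to a split triple, and the independence asserted by a split triple can be derived one c-component at a time. In this derivation, the absence of mixed directed cycles is used once, to find a childless c-component. Composition is also used once, to combine the local statements of its vertices.
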